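\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Auctions for Consecutive Ad Slots\\ with Logarithmically Many Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $m$ ad slots that lie on a line. Buyer $i$ needs a publicly known number of consecutive slots and values slot $j$ at $v_iq_j$, where the quality $q_j$ is public and the private values $v_i$ are drawn independently from known distributions. Deng, Goldberg, Sun, Tang and Zhang gave an optimal auction that runs in polynomial time when the number $h$ of peaks of the qualities is constant. The exponent of its running time grows with $h$.

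We give a randomized auction that is truthful in expectation, earns a $1-\eps$ fraction of the optimal revenue, and runs in time $2^{O(\eps^{-15}(h+\log m))}$ times a polynomial in the input size. For fixed $\eps$, this is polynomial up to $h=O(\log m)$. Under the randomized Gap Exponential Time Hypothesis this range is the largest possible: for some constant $\eps>0$, no auction with this guarantee has running time $2^{o(h)}$ times a polynomial, and none runs in polynomial time under any superlogarithmic bound on $h$. With unrestricted qualities there is no polynomial time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

In the position auctions of Edelman, Ostrovsky and Schwarz~\cite{EOS} and Varian~\cite{Var}, every ad fills one slot, and the slots get worse from the top of the page to the bottom. Banners and commercial breaks differ in both respects. A large ad fills several adjacent slots, and the attention of the audience may rise and fall many times along the line.

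Deng, Goldberg, Sun, Tang and Zhang~\cite{DGSTZ} introduced a model with these two features and related its complexity to the number of peaks in the slot qualities. They showed that a revenue optimal auction can be computed in polynomial time for a constant number of peaks, and that the problem is NP-hard for arbitrary qualities. This leaves two questions. How many peaks can an efficient auction handle if it may lose a small fraction of the revenue? Does the number of peaks then matter at all? We answer both, the lower bounds being conditional on standard complexity assumptions.

\subsection{Our Modeling Approach and Results}

We use the Bayesian model of~\cite{DGSTZ}.
\begin{itemize}
\item {\bf Items.} There are $m$ slots on a line. Their qualities are public and have at most $h$ peaks.
\item {\bf Buyers.} There are $n$ buyers. Buyer $i$ has a public demand $d_i$, and receives either $d_i$ consecutive slots or nothing.
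\item {\bf Valuations.} Buyer $i$ has a private value $v_i$ for each unit of quality. The values are independent, with known bounded distributions whose ironed virtual values can be computed efficiently.
\end{itemize}

\noindent{\bf Results.} The auction of~\cite[Theorem 4.1]{DGSTZ} takes time $(nm)^{O(h)}$. We prove the following.
\begin{itemize}
\item {\bf A truthful approximation scheme} (Theorem~\ref{thm:main}). There is an auction that is truthful in expectation, earns a $1-\eps$ fraction of the optimal revenue, and takes time $2^{O(\eps^{-15}(h+\log m))}$ times a polynomial. For fixed $\eps$ it handles $O(\log m)$ peaks in polynomial time. The same guarantee holds for social welfare, without priors.
\item {\bf A matching lower bound} (Theorem~\ref{thm:hard}). Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), for every small enough fixed $\eps$, the dependence $2^{O(h)}$ and the range $h=O(\log m)$ are both optimal. For arbitrary qualities there is no polynomial time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
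\end{itemize}
The auction of~\cite{DGSTZ} is exact and deterministic, and ours is neither. Exact optimization does not extend to our range: computing the optimal revenue in polynomial time for $h\le\log m$ would imply $\mathrm{FPT}=\mathrm{W}[1]$ (see Section~\ref{sec:hard}).

The difficulty is to coordinate two kinds of winners. A few winners span a valley or carry much of the value. Their exact demands matter, and we place them by color coding. The others can be rounded, but we must know what space is left for them. Guessing this space to within constant factors gives $(\log m)^{\Theta(h)}$ cases, which is too many. Our main tool is an \emph{envelope}: an upper bound on the values of the rounded winners in some near-optimal solution, whose total mass is within a factor $\eps^{-O(1)}$ of the optimum. Measuring space by this mass leaves only $2^{O(h+\log m)}$ cases for fixed $\eps$. To obtain truthfulness, we compute the envelope from a sample of buyers who are never served.

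\subsection{Related Works}

The closest work is~\cite{DGSTZ}, from which we take the idea of a dynamic program over the buyers in order of virtual value. For arbitrary qualities, the allocation problem is a case of weighted job interval selection, which has $1/2$-approximation algorithms~\cite{BBFNS,BD}. The reduction of Hartline and Lucier~\cite{HL} makes such algorithms Bayesian incentive compatible at a small loss. We know of no earlier polynomial time approximation scheme for this model with a growing number of peaks. Other work on large ads concerns different constraints. Gu, P\'al and Ryan~\cite{GPR} treat ads of width one or two. In the model of Batziou, Birmpas, Chionas and Krysta~\cite{BBCK}, each ad takes one position and the sizes share a global capacity.

We use several known techniques: color coding~\cite{AYZ}, random sampling of bidders~\cite{GHKSW}, optimization over a fixed range of lotteries~\cite{DD}, convex decomposition by the ellipsoid method~\cite{CV,LS}, and sampled payments~\cite{APTT}. Lemma~\ref{lem:cover} uses the usual division into large and small items from machine covering~\cite{Woe}. The envelope is close in spirit to the firefighter algorithm of Adjiashvili, Baggio and Zenklusen~\cite{ABZ}. They prune a tree until its weight is comparable to the optimum, and then enumerate over logarithmically many pieces.

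\subsection{Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:slopes} solves a relaxed problem on monotone pieces of the line. Section~\ref{sec:multi} uses it to build the auction, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

The qualities $q_1,\dots,q_m$ are nonnegative rationals, and the demands lie in $[m]=\{1,\dots,m\}$. We write $q(I)$ for the total quality of a set of slots and $d(J)$ for the total demand of a set of buyers. An \emph{allocation} $X$ gives each buyer $i$ a set $X_i$ that is empty or an interval of $d_i$ slots, and these sets are disjoint. Given weights $w_i\ge0$, the \emph{contribution} of $i$ is $w_iq(X_i)$, and $\OPT(w)$ is the largest total contribution of an allocation.

The qualities have \emph{at most $h$ peaks} if the line can be cut into at most $h$ intervals, on each of which they are first nondecreasing and then nonincreasing.

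\subsection{Bayesian Mechanism Design}

The value $v_i$ has a positive density on a bounded interval with left end $\underline v_i\ge0$. Let $t_i(v)$ and $p_i(v)$ be the expected quality and the expected payment of buyer $i$ at bids $v$, where the expectation is over the coins of the auction.

\begin{definition}
An auction is \emph{truthful in expectation} if, for all $i$, $v$ and $v_i'$,
\[
v_it_i(v)-p_i(v)\ge\max\{0,\ v_it_i(v_i',v_{-i})-p_i(v_i',v_{-i})\}.
\]
The \emph{optimal revenue} is the largest expected revenue of an auction that is Bayesian incentive compatible and interim individually rational.
\end{definition}

Let $\bar\phi_i$ be the ironed virtual value function of buyer $i$; it is nondecreasing. As in~\cite{DGSTZ}, we assume that computations on the distributions are efficient. Specifically, $\bar\phi_i(v_i)$ is available as a rational number in polynomial time.

\begin{lemma}[Myerson~\cite{Mye}]\label{lem:myerson}
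Let $w_i=\max\{\bar\phi_i(v_i),0\}$. The optimal revenue is $\E[\OPT(w)]$. If every $t_i$ is nondecreasing in $v_i$, then the payments
\begin{equation}\label{eq:pay}
p_i(v)=v_it_i(v)-\int_{\underline v_i}^{v_i}t_i(\xi,v_{-i})\,d\xi
\end{equation}
make the auction truthful in expectation. If moreover $t_i$ depends on $v_i$ only through $\bar\phi_i(v_i)$, the expected revenue is $\E[\sum_i\bar\phi_i(v_i)t_i(v)]$.
\end{lemma}

\subsection{Slopes and Profiles}

Cut the line greedily into $H\le2h$ intervals on which the qualities are monotone, and call them \emph{slopes}. An interval is \emph{crossing} if no slope contains it. An allocation has fewer than $H$ crossing intervals.

A \emph{profile} is a sequence $y(1)\ge y(2)\ge\dots\ge0$ that vanishes outside $[m]$. We call its indices \emph{ranks} and write $y(R)=\sum_{x\in R}y(x)$. The capital letter $Y$ denotes its prefix sums, interpolated linearly, with $Y(0)=0$. Thus $Y$ is nondecreasing, concave and subadditive on $[0,\infty)$. Slope $s$ has $m_s$ slots. Ranking them from the high end gives a profile $q^s$, with prefix sums $Q^s$.

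For a set $J$ of buyers with weights $w$, define
\[
\val_w(J,y)=\int_0^\infty Y\big(d(\{j\in J:w_j\ge\tau\})\big)\,d\tau .
\]
This quantity is nondecreasing in the weights, the demands and the profile. The \emph{sorted arrangement} of $J$ gives the buyers successive intervals of $d_j$ ranks, starting from rank $1$, in nonincreasing order of weight.

\begin{lemma}\label{lem:sort}
(a) If $R_j$, $j\in J$, are disjoint sets of ranks with $|R_j|\le d_j$, then $\sum_jw_jy(R_j)\le\val_w(J,y)$. The sorted arrangement attains equality.

(b) Suppose that some buyers hold disjoint sets of $d_i$ slots each, and that every set is a crossing interval or an arbitrary subset of one slope. In each slope, repack the holders of the latter sets in nonincreasing order of weight, from the high end of the part not covered by crossing intervals. The result is an allocation whose total contribution is at least as large.
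\end{lemma}
\begin{proof}
The sum in (a) equals $\int_0^\infty y(\bigcup_{j:w_j\ge\tau}R_j)\,d\tau$. A set of at most $D$ ranks has quality at most $Y(D)$, and the first $D$ ranks attain this. For (b), a crossing interval that meets a slope contains one of its ends. So the uncovered part of the slope is an interval, and we apply (a) to its profile.
\end{proof}

Throughout, $0<\eps<1$ and $\eta=1/\lceil100/\eps\rceil$. The notation $O^*(\cdot)$ hides a factor polynomial in the input size.

\section{Allocation on Monotone Slopes}\label{sec:slopes}

We begin with a relaxed problem in which a slope may be overfilled, but accepts only short ads. It will be a subroutine of the auction.

\begin{definition}
The \emph{relaxed problem} is given by a set $J$ of buyers with weights $w$, profiles $y^1,\dots,y^H$, and limits $\sigma_1,\dots,\sigma_H$. An \emph{assignment} consists of disjoint sets $J_s\subseteq J$ with $d_j\le\sigma_s$ for all $j\in J_s$. Its value is $\sum_s\val_w(J_s,y^s)$.
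\end{definition}

\begin{lemma}\label{lem:cover}
Given targets $\Delta_s\ge0$, we can in time $O^*(\eta^{-O(H)})$ either find an assignment with $d(J_s)\ge(1-3\eta)\Delta_s$ for all $s$, or report correctly that no assignment has $d(J_s)\ge\Delta_s$ for all $s$.
\end{lemma}
\begin{proof}
Ignore the indices with $\Delta_s=0$. Let $\theta_s=\min\{\sigma_s,\eta\Delta_s\}$. Call $j$ \emph{small for $s$} if $d_j\le\theta_s$, and \emph{large for $s$} if $\theta_s<d_j\le\sigma_s$. When a large buyer is given to $s$, round her demand down to a multiple of $\eta^2\Delta_s$. This loses at most an $\eta$ fraction of it. We look for multiples $a_s\le\Delta_s$ of $\eta\Delta_s$, and for disjoint sets $B_s$ of buyers large for $s$, such that for every $s$:
\begin{enumerate}
\item $a_s$ plus the rounded demand of $B_s$ is at least $(1-2\eta)\Delta_s$;
\item the buyers that are small for $s$ and lie in no $B_{s'}$ have total demand at least $\sum_{s':\theta_{s'}\le\theta_s}a_{s'}$.
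\end{enumerate}
An assignment that meets the targets gives such a choice. Take its large buyers, and let $a_s$ be the demand of its small buyers in $J_s$, capped at $\Delta_s$ and rounded down.

To search, try all vectors $(a_s)$ and run a dynamic program over the buyers in increasing order of demand. The state records the rounded demand of each $B_s$, capped at $\Delta_s$, and the total demand of the buyers left aside. There are at most $(\eta^{-2}+1)^H(|J|m+1)$ states. Condition 2 is tested for $s$ when exactly the buyers small for $s$ have been processed.

If the search succeeds, take the indices $s$ in increasing order of $\theta_s$. Add unused small buyers to $B_s$ until the added demand is at least $a_s-\eta\Delta_s$. The added demand is then at most $a_s$, so by condition 2 the supply never runs out. Condition 1 gives the claimed bound.
\end{proof}

The next dynamic program records the rounded \emph{quality} sold in each slope, in place of the number of slots sold. This keeps the table small.

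\begin{theorem}\label{thm:relaxed}
The relaxed problem has a deterministic $(1-6\eta)$-approximation algorithm with running time $O^*(\eta^{-O(H)})$.
\end{theorem}
\begin{proof}
Number the buyers so that $w_1\ge\dots\ge w_{|J|}$, and put $w_{|J|+1}=0$. We may assume that the optimum is positive. Let $y_{\min}$ be the least positive entry of the profiles.

We build an acyclic graph with source $(0,0)$. Its other nodes are pairs $(r,g)$, where $r\in[|J|]$ and $g=U\cdot(n_1,\dots,n_H)$. Here $U$ is a power of two between $\eta^2y_{\min}/(2H)$ and $\sum_sY^s(m)$, the $n_s$ are nonnegative integers with sum at most $2H/\eta^2$, and $g_s\le Y^s(m)$. There are $O^*(\eta^{-O(H)})$ nodes. Write $|g|=\sum_sg_s$, and let $e_s(g)$ be the least real $x\ge0$ with $Y^s(x)=g_s$. For $r<r'$, include an arc from $(r,g)$ to $(r',g')$ if Lemma~\ref{lem:cover} finds an assignment of the buyers $r+1,\dots,r'$ for the targets $\max\{e_s(g')-e_s(g),0\}$. The \emph{score} of a path $(0,0),(r_1,g^1),\dots,(r_f,g^f)$ is
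\[
\sum_{a=1}^f(w_{r_a}-w_{r_{a+1}})\,|g^a|,\qquad\text{where } r_{f+1}=|J|+1 .
\]
We compute a path of largest score and return the union of the assignments on its arcs.

For any assignment, let $T_r=\sum_sY^s(d(J_s\cap[r]))$. Its value is $\sum_r(w_r-w_{r+1})T_r$, and $T_r$ is nondecreasing in $r$. Summing the targets along the path shows that the returned assignment has $d(J_s\cap[r_a])\ge(1-3\eta)e_s(g^a)$. By concavity it has $T_{r_a}\ge(1-3\eta)|g^a|$. Its value is therefore at least $1-3\eta$ times the score.

Now let $J_s$ and $T_r$ refer to an optimal assignment. Let $r_1$ be the first $r$ with $T_r>0$, and let $r_{a+1}$ be the first $r$ with $T_r>(1+\eta)T_{r_a}$, as long as there is one. The optimum is at most $(1+\eta)\sum_a(w_{r_a}-w_{r_{a+1}})T_{r_a}$. Put $D_s^a=d(J_s\cap[r_a])$, $D_s^0=0$ and $g^0=0$. Let $U_a$ be the power of two in $(\eta^2T_{r_a}/(2H),\ \eta^2T_{r_a}/H]$. Define $g_s^a$ by rounding
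\[
Y^s\big(e_s(g^{a-1})+D_s^a-D_s^{a-1}\big)
\]
down to a multiple of $U_a$. Then $e_s(g^a)-e_s(g^{a-1})\le D_s^a-D_s^{a-1}$. It follows that $e_s(g^a)\le D_s^a$ and $|g^a|\le T_{r_a}$, so $(r_a,g^a)$ is a node. It also follows that the optimal assignment meets the targets between successive nodes, so they form a path. By concavity,
\[
Y^s(D_s^a)-g_s^a\le Y^s(D_s^{a-1})-g_s^{a-1}+U_a .
\]
Summing gives $T_{r_a}-|g^a|\le\eta^2\sum_{a'\le a}T_{r_{a'}}\le\eta(1+\eta)T_{r_a}\le2\eta T_{r_a}$. The approximation ratio is thus at least $(1-3\eta)(1-2\eta)/(1+\eta)\ge1-6\eta$.
\end{proof}

\section{Near-Optimal Auction for the Multiple Peaks Case}\label{sec:multi}

Fix weights $w\ge0$, and write $\OPT=\OPT(w)$. Ties between buyers are broken by index. \emph{Class} $c\ge0$ consists of the buyers with $(1+\eta)^c\le d_i<(1+\eta)^{c+1}$. The number of classes is $L=1+\lfloor\log_{1+\eta}m\rfloor$. Put
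\[
k=\eta^{-8}(H+L),\qquad \kappa=k+H .
\]

\subsection{Sampling and Proxies}

The auction starts with two independent random choices, neither of which looks at the bids. First, each buyer is \emph{sampled} independently with probability $\eta$. Sampled buyers are never served. Second, it draws $(3/\eta)^{\kappa+1}$ independent \emph{colorings}. In each of them every buyer, independently, gets a uniform color from $[\kappa]$ with probability $\eta$ and otherwise stays uncolored.

A coloring and a set $\Gamma$ of classes determine a set $J$ of artificial buyers, called \emph{proxies}. In each class $c\in\Gamma$, take the sampled uncolored buyers and discard the $\eta^{-5}$ heaviest, or all if there are fewer. For each remaining one, create $\eta^{-1}-2$ proxies of class $c$, with her weight and with demand $\lceil(1+\eta)^c\rceil$. If a proxy $j$ and a buyer $i$ have the same class, then
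\begin{equation}\label{eq:class}
d_j\le d_i\le(1+\eta)d_j .
\end{equation}
We call $J$ \emph{covered} if there is an injection $\iota$ from $J$ to the unsampled uncolored buyers that preserves the class and does not decrease the weight.

\begin{definition}
A \emph{mixed solution} gives disjoint intervals to some unsampled buyers and to some proxies, subject to the following conditions.
\begin{itemize}
\item The buyers are colored, with distinct colors, and buyer $i$ gets $d_i$ slots.
\item Proxy $j$ gets an interval $I_j$ of $d_j$ slots inside a slope $s$ with $2d_j\le m_s$, called its \emph{home}.
\item Each such proxy has a number $u_j\le w_j$, and its \emph{credit} $c_j=u_jq(I_j)$ lies in $(0,\OPT/k]$. In each slope, the numbers $u_j$ are nonincreasing from the high end.
\end{itemize}
Its value is the sum of the buyers' contributions and the proxies' credits.
\end{definition}

\begin{lemma}\label{lem:sample}
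For each outcome of the random choices, one can select one of the colorings, a set $\Gamma$ for which $J$ is covered, and a mixed solution of value $W\le\OPT$, so that $\E[W]\ge(1-10\eta)\OPT$.
\end{lemma}
\begin{proof}
Fix an optimal allocation that is sorted as in Lemma~\ref{lem:sort}(b), and remove the winners that contribute zero. Call a winner \emph{special} if her interval is crossing or her contribution exceeds $\OPT/k$, and \emph{ordinary} otherwise. There are at most $\kappa$ special winners. A coloring gives all of them distinct colors with probability at least $\eta^\kappa\kappa!/\kappa^\kappa\ge(\eta/3)^\kappa$. With probability at most $e^{-3/\eta}\le\eta$ no coloring does so; then take $\Gamma=\emptyset$ and the empty solution. Otherwise select the first coloring that does. This selection does not change the distribution of the sample or of the colors of the other buyers.

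List the uncolored buyers of a class by decreasing weight, and let $S_r$ count the sampled buyers among the first $r$. Call the class \emph{good} if $|S_r-\eta r|\le\eta^2r$ at every position $r\ge\eta^{-5}$ of the list. By Hoeffding's inequality, given the coloring, a class fails to be good with probability at most
\[
\sum_{r\ge\eta^{-5}}2e^{-2\eta^4r}\le2\eta^{-4}e^{-2/\eta}\le\eta .
\]
Let $\Gamma$ be the set of good classes. In a good class, the first $r$ buyers create $Z_r=(\eta^{-1}-2)\max\{S_r-\eta^{-5},0\}$ proxies. For $r<\eta^{-5}$ we have $Z_r=0$, and for larger $r$ we have $Z_r\le(1-2\eta)(1+\eta)r\le r-S_r$. So every prefix of the list has at least as many unsampled buyers as it creates proxies, and $J$ is covered. In the other direction,
\begin{equation}\label{eq:supply}
Z_r\ge(1-2\eta)(1-\eta)r-\eta^{-6}\ge(1-4\eta)r\qquad\text{for }r\ge\eta^{-7}.
\end{equation}

Delete the special winners that are sampled, and the ordinary winners that are colored or whose class is not good. The expected loss is at most $2\eta\OPT$. Next delete the ordinary winners in the first $\eta^{-7}$ positions of a list, and those that fill more than half of their slope. There are at most $\eta^{-7}L+H\le\eta k$ of them, so the loss is at most $\eta\OPT$.

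Join each remaining ordinary winner to the proxies of her class that have at least her weight. By~\eqref{eq:supply}, every set $B$ of these winners has at least $(1-4\eta)|B|$ neighbors. Hence a fractional matching covers each of them to the extent $1-4\eta$. The bipartite matching polytope is integral, so some matching covers a $1-4\eta$ fraction of their total contribution. Delete the unmatched ordinary winners. Replace each matched winner $i$ by her proxy $j$, give it the best $d_j$ slots of her interval, and set $u_j=w_i$. By~\eqref{eq:class} the credit is between $1-\eta$ times her contribution and her contribution. We obtain a mixed solution, and the expected losses add up to at most $10\eta\OPT$.
\end{proof}

\subsection{The Envelope}

Let $A$ be a set of slopes with $q^s(1)>0$. The following greedy procedure depends only on $J$ and $A$. Each slope $s\in A$ has a pointer $\pi_s$, initially $0$. Process the proxies by decreasing weight. Every $s\in A$ with $2d_j\le m_s$ \emph{offers} proxy $j$ the ranks $\pi_s+1,\dots,\pi_s+d_j$. An offer may run past $m_s$, where $q^s$ is zero. The proxy accepts the $\eta^{-2}$ offers of highest quality, or all offers if there are fewer. Each slope whose offer is accepted advances its pointer by $d_j$.

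Let $\pi_s(\tau)$ be the pointer after all proxies of weight at least $\tau$ have been processed. The \emph{envelope} of $s\in A$ is the nonincreasing sequence
\[
V^s(x)=\max\big\{\tau>0:\ Q^s(x)\le(1+\eta^{-1})\,Q^s(\pi_s(\tau))\big\},
\]
with $V^s(x)=0$ if there is no such $\tau$. The \emph{mass} of rank $x$ in slope $s$ is $V^s(x)q^s(x)$. Let $\nu_s$ be the total mass of slope $s$, and let $\nu=\sum_{s\in A}\nu_s$.

\begin{lemma}\label{lem:mass}
If $J$ is covered, then $\nu\le\eta^{-4}\OPT$.
\end{lemma}
\begin{proof}
For $\tau>0$, the ranks with $V^s(x)\ge\tau$ form a prefix of quality at most $(1+\eta^{-1})Q^s(\pi_s(\tau))$. Integrating over $\tau$ shows that $\nu$ is at most $1+\eta^{-1}$ times the sum, over all accepted offers, of the weight of the proxy times the quality of the offer.

Split the accepted offers into $\eta^{-2}$ groups, each with at most one offer per proxy. In one group, let $J_s$ be the proxies with an offer in $s$. By Lemma~\ref{lem:sort}(a), the sum for this group is at most $\sum_s\val_w(\iota(J_s),q^s)$. Consider the sorted arrangements of the sets $\iota(J_s)$. The buyers whose intervals lie in $[m_s]$ form an allocation. At most one other buyer per slope has an interval of positive quality. Her demand is at most $m_s$ by~\eqref{eq:class}, so moving these buyers to the high ends of their slopes gives a second allocation, with no loss of quality. Thus each group sums to at most $2\OPT$, and $2\eta^{-2}(1+\eta^{-1})\le\eta^{-4}$.
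\end{proof}

Given intervals held by colored buyers, call the other slots \emph{free}. The \emph{free profile} $z^s$ lists the qualities of the free slots of slope $s$ from the high end, followed by zeros. The next lemma moves almost all of a mixed solution under the envelope.

\begin{lemma}\label{lem:envelope}
Take a mixed solution of value $W$, and let $A$ be the set of its homes. We can keep a subset $S$ of its buyers at their intervals $X_i$, with free profiles $z^s$, and choose disjoint sets $J_s$, $s\in A$, of its proxies, with the following properties. The proxies $j\in J_s$ have disjoint intervals $R_j$ of $d_j$ ranks, $u_j\le V^s(x)$ for all $x\in R_j$, and
\[
\sum_{i\in S}w_iq(X_i)+C\ge(1-2\eta)W,\qquad\text{where } C=\sum_{s\in A}\sum_{j\in J_s}\min\{c_j,\ u_jz^s(R_j)\}.
\]
\end{lemma}
\begin{proof}
Consider a proxy $j$ of the solution, with home $s$. Let $I_j$ occupy the ranks $a+1,\dots,a+d_j$, and let $\pi$ be the pointer of $s$ just before $j$ is processed. The home makes an offer to $j$. Call $j$ \emph{mobile} if it rejects this offer and $Q^s(\pi)\le\eta Q^s(a+d_j)$. Otherwise call it \emph{settled}.

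Suppose $j$ is mobile. If $\pi\le a$, the home offer has quality at least $q(I_j)$. If $\pi>a$, it has quality at least $Q^s(a+d_j)-Q^s(\pi)\ge(1-\eta)q(I_j)$. In both cases $j$ has accepted offers in $\eta^{-2}$ different slopes, each of quality at least $(1-\eta)q(I_j)$.

For $\tau>0$, let $D$ be the total demand of the settled proxies with home $s$ and weight at least $\tau$. Those that accepted the home offer have total demand at most $\pi_s(\tau)$. The others have disjoint intervals, and each of these ends at a rank $x$ with $Q^s(x)\le\eta^{-1}Q^s(\pi_s(\tau))$. So their total demand $D'$ also satisfies $Q^s(D')\le\eta^{-1}Q^s(\pi_s(\tau))$. Subadditivity gives $Q^s(D)\le(1+\eta^{-1})Q^s(\pi_s(\tau))$, and therefore
\begin{equation}\label{eq:dom}
V^s(x)\ge\tau\qquad\text{for all ranks }x\le D .
\end{equation}

Now \emph{clear} each slope of $A$ independently with probability $\eta$, and proceed as follows.
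\begin{itemize}
\item Keep a buyer if her interval meets no cleared slope. The interval cannot contain a home, so it meets at most two slopes of $A$. She is kept with probability at least $1-2\eta$.
\item In a slope $s$ that is not cleared, keep the settled proxies. Give them successive intervals $R_j$ from rank $1$, in their original order. Their original slots are free, so $z^s(R_j)\ge q(I_j)$. Proxy $j$ and all proxies before it have weight at least $u_j$. Thus~\eqref{eq:dom} with $\tau=u_j$ gives $V^s\ge u_j$ on $R_j$. A settled proxy keeps its full credit with probability $1-\eta$.
\item If a mobile proxy $j$ has an accepted offer in a cleared slope $s$, put it in one such slope and let $R_j$ be that offer. The accepted offers in $s$ are disjoint, and $z^s=q^s$. Since $R_j\subseteq[\pi_s(w_j)]$, we have $V^s\ge w_j\ge u_j$ on $R_j$. The proxy keeps at least $(1-\eta)c_j$ with probability at least $1-(1-\eta)^{\eta^{-2}}\ge1-\eta$.
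\end{itemize}
The claimed inequality holds in expectation, and so it holds for some outcome.
\end{proof}

\subsection{Reserving Space for the Proxies}

From the envelope we construct a short list of \emph{reservations}, each a tuple $y=(y^s)$ of profiles with $y^s\le q^s$. We always put $y^s=0$ for $s\notin A$. If $\nu=0$, the only reservation is $y=0$.

Otherwise let $N=2\kappa\eta^{-5}$. For $s\in A$, cut $[m_s]$ greedily into intervals called \emph{cells}, each of which is a single rank or has mass at most $\nu/N$. Two successive cells have total mass above $\nu/N$, so there are at most $2N+H$ cells. For every cell $K$ choose a level $\lambda\in\{0,\eta^5,2\eta^5,\dots,1\}$. Let $o$ be the largest offset in $\{0,\dots,m\}$ with
\begin{equation}\label{eq:level}
\sum_{x\in K}V^s(x)q^s(x+o)\ge\lambda\sum_{x\in K}V^s(x)q^s(x),
\end{equation}
and put $\tilde y^s(x)=q^s(x+o)$ on $K$, with $\tilde y^s=0$ beyond $m_s$. Level $0$ gives $\tilde y^s=0$ on $K$. The reservation is $y^s(x)=\max_{x'\ge x}\tilde y^s(x')$. The list contains at most $(\eta^{-5}+1)^{2N+H}$ reservations.

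Each reservation defines a relaxed problem on $J$, with a margin for overfilling. Let $\ell_s$ be the number of positive entries of $y^s$, and let $\delta=\eta^5\nu/H$. Let $\sigma_s$ be the largest integer in $[0,\ell_s/2]$ such that the last $2\sigma_s$ ranks of $[\ell_s]$ have mass at most $\delta$. Obtain $\hat y^s$ from $y^s$ by setting these entries to zero. The relaxed problem has profiles $\hat y^s$ and limits $\sigma_s$.

\begin{lemma}\label{lem:reserve}
Let $J$ be covered, and let $A$, $z^s$ and $C$ be as in Lemma~\ref{lem:envelope}. Some reservation satisfies $y^s\le z^s$ for all $s$, and its relaxed problem has optimum at least $C-4\eta\OPT$.
\end{lemma}
\begin{proof}
We have $C\le\nu$, so assume $\nu>0$. By Lemma~\ref{lem:mass}, $\eta^5\nu\le\eta\OPT$.

For $x\in[m_s]$ write $z^s(x)=q^s(x+o_s(x))$. Here $o_s(x)$ counts the occupied slots before the $x$-th free slot of $s$, and $o_s(x)=m$ if there is no such free slot. If $o_s(x)\ne o_s(x+1)$, then either the $x$-th free slot is the last one, or a whole interval $X_i$ separates it from the next. So the offsets change at most $\kappa+H\le2\kappa$ times in total.

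Give level $0$ to every cell on which the offset is not constant. These cells are not single ranks, so their total mass is at most $2\kappa\nu/N=\eta^5\nu$. Give every other cell the largest level for which its true offset satisfies~\eqref{eq:level}. The chosen offset is then at least the true one. The two left sides of~\eqref{eq:level} differ by at most $\eta^5$ times the mass of the cell. Thus $\tilde y^s\le z^s$, and $y^s\le z^s$ because $z^s$ is nonincreasing. Passing from $y$ to $\hat y$ removes ranks of mass at most $H\delta=\eta^5\nu$. Altogether,
\[
\sum_{s\in A}\sum_xV^s(x)\big(z^s(x)-\hat y^s(x)\big)\le3\eta\OPT .
\]
The intervals $R_j$ in a slope are disjoint and $u_j\le V^s$ on $R_j$. Hence
\begin{equation}\label{eq:credit}
\sum_{s\in A}\sum_{j\in J_s}\min\{c_j,\ u_j\hat y^s(R_j)\}\ge C-3\eta\OPT .
\end{equation}

It remains to remove the \emph{long} proxies, those $j\in J_s$ with $d_j>\sigma_s$. Suppose two long proxies have intervals inside $[\ell_s]$. Together they cover at least $2\sigma_s+2$ ranks there. By the maximality of $\sigma_s$, the last $2\sigma_s+2$ ranks of $[\ell_s]$ have mass above $\delta$. Mass is nonincreasing in the rank, so the two intervals also have total mass above $\delta$. At most one further interval meets $[\ell_s]$ without lying inside it. So the number of long proxies with a positive term in~\eqref{eq:credit} is at most
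\[
\sum_{s\in A}(2\nu_s/\delta+2)\le4H\eta^{-5}\le\eta k .
\]
Every term is at most $\OPT/k$, so removing all long proxies costs at most $\eta\OPT$. The rest form an assignment. Since $u_j\le w_j$, Lemma~\ref{lem:sort}(a) shows that its value is at least $C-4\eta\OPT$.
\end{proof}

\subsection{The Auction}

A \emph{template} consists of one of the colorings, a set $\Gamma$ of classes, a set $A$ of slopes with $q^s(1)>0$, and a reservation $y$ from the resulting list. For each template, apply Theorem~\ref{thm:relaxed} to its relaxed problem. From now on, $J_s$ denotes the sets returned, and $R_j$ the intervals of their sorted arrangements. A \emph{plan} for the template has two parts.
\begin{itemize}
\item Some unsampled colored buyers, with distinct colors, get disjoint intervals $X_i$ of $d_i$ slots, such that the free profiles satisfy $z^s\ge y^s$ for all $s$. Buyer $i$ is promised the quality $t_i=q(X_i)$.
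\item Some unsampled uncolored buyers are matched to distinct proxies of their own classes in $\bigcup_sJ_s$. A buyer $i$ matched to $j\in J_s$ is promised $t_i=\hat y^s(R_j)$.
\end{itemize}
All other buyers are promised $t_i=0$. The set of all plans depends on the weights of the sampled buyers only.

\begin{lemma}\label{lem:best}
For a given template, a plan that maximizes $\sum_iw_it_i$ can be found in time $O^*(2^\kappa)$.
\end{lemma}
\begin{proof}
The two parts are independent, and the second is a maximum weight matching problem. For the first, scan the line from left to right. The state consists of the position, the set of colors used, and the number of free slots between the position and the high end of the current slope. If the high end is on the right, this counter is guessed on entering the slope and must be zero on leaving it. A step either places a buyer of an unused color or leaves one slot free. In the latter case the counter gives the rank $x$ of that slot among the free slots, and we require its quality to be at least $y^s(x)$. We also require at least $\ell_s$ free slots in each slope, including the slopes that a step jumps over. These conditions say exactly that $z^s\ge y^s$. No buyer is placed twice, as no color is used twice. The optimum is a longest path in an acyclic graph with $O(2^\kappa m^2)$ nodes.
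\end{proof}

A plan is not an allocation, because a matched buyer may need more slots than her proxy and the free slots need not be consecutive. Its promises can still be kept exactly in expectation. The last step of the proof is the decomposition method of~\cite{CV,LS}.

\begin{lemma}\label{lem:lottery}
For every plan we can compute, in polynomial time, a lottery over allocations in which every buyer $i$ receives expected quality exactly $t_i$.
\end{lemma}
\begin{proof}
We first show that, for any weights $\omega\ge0$, we can find an allocation $X$ with $\sum_i\omega_iq(X_i)\ge\sum_i\omega_it_i$. Let $B_s$ be the set of buyers matched into $J_s$. By~\eqref{eq:class} and Lemma~\ref{lem:sort}(a), $\sum_{i\in B_s}\omega_it_i\le\val_\omega(B_s,\hat y^s)$. Sort $B_s$ by decreasing $\omega$. Let $B_s'$ be the shortest prefix of total demand at least $\ell_s-2\sigma_s$, or all of $B_s$ if there is none. Since $\hat y^s$ vanishes after rank $\ell_s-2\sigma_s$,
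\[
\val_\omega(B_s,\hat y^s)=\val_\omega(B_s',\hat y^s)\le\val_\omega(B_s',z^s).
\]
Every demand in $B_s$ is at most $2\sigma_s$ by~\eqref{eq:class}, so $d(B_s')\le\ell_s$. Slope $s$ has at least $\ell_s$ free slots, so the sorted arrangement of $B_s'$ fits on them. Together with the intervals of the colored buyers, this is the situation of Lemma~\ref{lem:sort}(b), which gives $X$.

Consequently the system
\[
\omega\ge0,\qquad\sum_i\omega_i\big(t_i-q(X_i)\big)\ge1\quad\text{for all allocations }X
\]
is infeasible, and at any point we can find a violated constraint. The ellipsoid method yields polynomially many allocations for which it is already infeasible. By Farkas' lemma, some lottery over these allocations gives each $i$ an expected quality $t_i'\ge t_i$, and linear programming finds one. Draw an allocation from it. If $t_i'>0$, let buyer $i$ keep her interval with probability $t_i/t_i'$, independently of the draw.
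\end{proof}

The auction sets $w_i=\max\{\bar\phi_i(v_i),0\}$ and draws the sample and the colorings. It selects a plan that maximizes $\sum_iw_it_i$ over all templates, breaking ties by a fixed rule that sees the bids only through $w$. It runs the lottery of Lemma~\ref{lem:lottery} and gives nothing to buyers with $w_i=0$. The payments are described in the proof below.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:pre}, with at most $h$ peaks, this auction is truthful in expectation and earns at least $1-\eps$ times the optimal revenue. Its running time is
\[
O^*\big(2^{O(\eps^{-15}(h+\log m))}\big),
\]
which is polynomial for fixed $\eps$ and $h=O(\log m)$. When run with $w=v$, it needs no priors, is truthful in expectation, and has expected welfare at least $(1-\eps)\OPT(v)$ for every $v\ge0$.
\end{theorem}
\begin{proof}
\emph{Incentives.} Fix the sample and the colorings. A sampled buyer always gets nothing. For an unsampled buyer $i$, the set of plans does not depend on $w_i$. Let $t$ and $t'$ be the promises selected at weights $w_i<w_i'$, with the other weights fixed. Adding the two optimality inequalities gives $(w_i'-w_i)(t_i'-t_i)\ge0$. So her expected quality is nondecreasing in $w_i$, and this remains true when she gets nothing at $w_i=0$. By Lemma~\ref{lem:myerson}, the payments~\eqref{eq:pay} make the auction truthful in expectation. To charge them, draw $\xi$ uniformly from $[\underline v_i,v_i]$ and charge $v_it_i(v)-(v_i-\underline v_i)t_i(\xi,v_{-i})$. Both qualities are computed with the same sample and colorings. In the welfare version take $\underline v_i=0$.

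\emph{Approximation.} Take the coloring, the set $\Gamma$ and the mixed solution from Lemma~\ref{lem:sample}. Take $A$, $S$ and $C\le\OPT$ from Lemma~\ref{lem:envelope}, and $y$ from Lemma~\ref{lem:reserve}. They specify a template. By Theorem~\ref{thm:relaxed}, the assignment computed for it has value at least $C-10\eta\OPT$. Give the buyers of $S$ their intervals, and match each assigned proxy $j$ to $\iota(j)$. This is a plan, and it has
\[
\sum_iw_it_i\ge(1-2\eta)W-10\eta\OPT .
\]
The selected plan is at least as good. Its expected value is therefore at least $(1-22\eta)\OPT(w)\ge(1-\eps)\OPT(w)$, for every $w$. This proves the welfare claim. Since only buyers with $w_i>0$ are served, Lemma~\ref{lem:myerson} gives the revenue claim.

\emph{Running time.} The number of templates is at most
\[
(3/\eta)^{\kappa+1}\,2^{L+H}\,(\eta^{-5}+1)^{2N+H}.
\]
Each takes time $O^*(\eta^{-O(H)}+2^\kappa)$. Since $L=O(1+\eta^{-1}\log m)$, we have $N=O(\eta^{-14}(h+\log m))$, and the bound follows. The payments need $n$ more runs.
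\end{proof}

\section{Hardness Beyond Logarithmically Many Peaks}\label{sec:hard}

Known results already limit exact optimization. The reduction in~\cite[Theorem 4.2]{DGSTZ}, which uses deterministic values, represents a bin by a run of slots of quality one. It therefore encodes bin packing with $h$ bins and unary sizes using $h$ peaks. That problem is W[1]-hard with parameter $h$~\cite{JKMS}; see~\cite{BDW} for a tight running time bound. Appending $2^h$ slots of quality zero shows that computing the optimal revenue in polynomial time for $h\le\log m$ would give $\mathrm{FPT}=\mathrm{W}[1]$.

To rule out approximation we need a different construction. We start from the following problem, for constants $b\ge3$ and $\gamma>0$. The input is a CNF formula with $N$ literal occurrences, at most three per clause and at most $b$ per variable. The task is to tell whether it is satisfiable or every assignment falsifies at least $\gamma N$ clauses. For suitable $b$ and $\gamma$ this is NP-hard~\cite{ALMSS,PY}.

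Randomized Gap-ETH~\cite{Din,MR} (see~\cite[Conjecture 2.5]{CCK}) concerns 3-CNF formulas with linearly many clauses. It asserts that, for some constant gap, telling the satisfiable ones from those far from satisfiable takes exponential time, even with bounded error. The linear size reduction of~\cite{PY} bounds the number of occurrences. So under this hypothesis there are $b$, $\gamma$ and $c>0$ for which the problem above has no randomized algorithm with running time $O(2^{cN})$.

\begin{lemma}\label{lem:gap}
From such a formula we can construct, in polynomial time, a number $W$ and an instance with $O(N)$ buyers, $O(N)$ peaks, weights in $\{1,2\}$ and qualities in $\{0,1,2,3\}$, such that the following holds. If the formula is satisfiable, then $\OPT=W$. If every assignment falsifies at least $\gamma N$ clauses, then $\OPT\le(1-\gamma/(550b))W$.
\end{lemma}
\begin{proof}
\emph{Buyers.} Number the pairs $(o,a)$, where $o$ is an occurrence and $a\in\{0,1\}$, by $i\in[2N]$. Put
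\[
M=b(2N)^b+1,\qquad\beta_i=3\sum_{e=1}^b i^eM^e,\qquad D=4b\max_i\beta_i,\qquad\alpha_i=D+\beta_i,\qquad\Lambda=4bD .
\]
These numbers are polynomial in $N$. For $r\le b$, a sum of $r$ of the numbers $\alpha_i$ lies in $[rD,rD+D/4]$. It determines $r$ and, by expansion in base $M$, the first $b$ power sums of the indices. By Newton's identities it determines the multiset of indices.

For each $i$ there are two buyers of weight $1$, called \emph{rods}: a short rod of \emph{span} $\alpha_i$ and a long rod of span $\Lambda-\alpha_i$. The demand of a rod is its span minus one. Besides these $4N$ rods there are $4N+1$ \emph{markers}, each of weight $2$ and demand $1$.

\emph{Slots.} There is a \emph{block} for each variable and each clause. A block with occurrences $o_1,\dots,o_r$ has a set of allowed patterns $(a_1,\dots,a_r)\in\{0,1\}^r$. A variable block allows the two constant patterns. A clause block allows a pattern if, for some $e$, the value $a_e$ of the variable at $o_e$ makes that literal true. The two boundary slots of the block are at distance $r\Lambda$. Measured from the left boundary, its \emph{points} are the partial sums, including $0$, of the sequences
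\begin{equation}\label{eq:path}
\alpha_{(o_1,a_1)},\ \dots,\ \alpha_{(o_r,a_r)},\ \Lambda-\alpha_{(o_1,a_1)},\ \dots,\ \Lambda-\alpha_{(o_r,a_r)}
\end{equation}
over all allowed patterns. Put the $B$ blocks in a row, with adjacent blocks sharing a boundary. Boundaries have quality $3$, other points have quality $2$, slots next to a point have quality $1$, and all other slots have quality $0$. Distances between points are multiples of $3$. There are at most $18N+1$ points, and so at most that many peaks.

The value of an allocation is the quality of all sold slots plus the quality of the slots sold to markers. Let
\[
W=q([m])+2(4N+1)+(B+1)\le110N .
\]
Call a marker \emph{stray} if it is not placed on a point. An allocation has value $W-\Delta$, where
\begin{equation}\label{eq:deficit}
\Delta\ge\#\{\text{unsold slots of positive quality}\}+\#\{\text{stray markers}\}+\#\{\text{unmarked boundaries}\}.
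\end{equation}

\emph{Completeness.} Take a satisfying assignment. In a clause block use the pattern of actual values. In the block of a variable with value $a$ use the constant pattern $1-a$. Put markers on the partial sums of~\eqref{eq:path} and the corresponding rods between them. Every buyer is used once, every slot is sold, and the value is $W$.

\emph{Soundness.} Take an allocation of value $W-\Delta$. A \emph{gap} is the set of slots strictly between two successive marked points. By~\eqref{eq:deficit} there are at least $4N-\Delta$ gaps. Both end slots of a gap have quality $1$. So, again by~\eqref{eq:deficit}, at most $\Delta$ gaps have an end that is not sold to a rod. At least $4N-2\Delta$ gaps therefore contain a rod, and at most $2\Delta$ contain more than one. Hence all but $3\Delta$ gaps are filled exactly by a single rod. Call a block \emph{good} if both of its boundaries are marked and all of its gaps are filled in this way. At most $5\Delta$ blocks are not good.

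Consider a good block with $r$ occurrences, and follow its rods from the left. The partial sums of their spans are points. Every point is at most $rD+D/4$ or at least $\Lambda+(r-1)D$. If the first $r+1$ rods were short, they would reach a position in $[(r+1)D,(r+1)D+D/2]$. If a long rod came after only $r'<r$ short ones, it would reach a position within $D/4$ of $\Lambda+(r'-1)D$. Neither position is a point. So the block starts with exactly $r$ short rods. They reach a point in $[rD,rD+D/4]$, which must be the sum of the first $r$ terms of~\eqref{eq:path} for an allowed pattern. Since the sum determines its terms, the block contains the short rods of that pattern.

If a good variable block contains the short rods of the constant pattern $1-a$, give the variable the value $a$. Set the other variables arbitrarily. Suppose that the block of a clause and the blocks of its variables are all good. Each short rod exists only once, so the pattern of the clause agrees with the assignment, and the clause is satisfied. Thus at most $5b\Delta$ clauses are falsified. If this number must be at least $\gamma N$, then $\Delta\ge\gamma N/(5b)\ge\gamma W/(550b)$.
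\end{proof}

\begin{theorem}\label{thm:hard}
Call a randomized auction \emph{$\eps$-optimal} if it is interim individually rational and earns at least $1-\eps$ times the optimal revenue. The following statements hold even for qualities in $\{0,1,2,3\}$ and uniformly distributed values.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $\eps_0>0$ such that no polynomial time auction is $\eps_0$-optimal on all instances.
\item Under randomized Gap-ETH, there is $\eps_0>0$ such that no $\eps_0$-optimal auction runs in time $O^*(2^{o(h)})$. Moreover, if $f(m)/\log m\to\infty$, no polynomial time auction is $\eps_0$-optimal on all instances with at most $f(m)$ peaks.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps_0=\gamma/(3000b)$. In the instance of Lemma~\ref{lem:gap}, let $v_i$ be uniform on $[w_i,(1+\eps_0)w_i]$. Run an $\eps_0$-optimal auction on random values, and let $Z=\sum_iw_iq(X_i)\le W$ for the allocation $X$ that it returns.

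If the formula is satisfiable, the optimal revenue is at least $W$: fix an optimal allocation and charge each buyer her contribution. By individual rationality, the revenue of the given auction is at most $(1+\eps_0)\E[Z]$. So $\E[W-Z]\le2\eps_0W$, and $Z\ge(1-4\eps_0)W$ with probability at least $1/2$. If every assignment falsifies at least $\gamma N$ clauses, this event is impossible by Lemma~\ref{lem:gap}. Two runs thus distinguish the cases with bounded error. As $h=O(N)$, this proves part 1 and the first claim of part 2.

For the last claim, fix $c'>0$ and append slots of quality zero until $m=\lceil2^{c'N}\rceil$. The proof of Lemma~\ref{lem:gap} is unaffected. For large $N$ the $O(N)$ peaks number at most $f(m)$. A polynomial time auction then decides the formula in time $2^{O(c'N)}$, which contradicts Gap-ETH when $c'$ is small enough.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

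For buyers with consecutive demands, revenue can be approximated to any fixed accuracy in polynomial time, by an auction that is truthful in expectation, as long as the qualities have $O(\log m)$ peaks. Under randomized Gap-ETH this fails for every superlogarithmic bound. The lower bound does not use incentive compatibility, so truthfulness in expectation does not reduce the number of peaks that can be handled.

Several questions remain. The dependence on $\eps$ is far too large for practical use, and it would be interesting to remove $\eps$ from the exponent of $m$. We do not know whether a deterministic truthful auction can reach the same range. Finally, the constant in Theorem~\ref{thm:hard} is very small, and we have not determined the best approximation ratio for arbitrary qualities.

\begin{thebibliography}{99}\small
\bibitem{ABZ} D. Adjiashvili, A. Baggio and R. Zenklusen. Firefighting on trees beyond integrality gaps. SODA 2017. arXiv:1601.00271.
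\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{APTT} A. Archer, C. Papadimitriou, K. Talwar and \'E. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. SODA 2003.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BBFNS} A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. A unified approach to approximating resource allocation and scheduling. \emph{J. ACM} 48, 2001.
\bibitem{BBCK} E. Batziou, G. Birmpas, G. Chionas and P. Krysta. Position auctions with a capacity constraint. arXiv:2605.12040, 2026.
\bibitem{BD} P. Berman and B. DasGupta. Multi-phase algorithms for throughput maximization for real-time scheduling. \emph{J. Comb. Optim.} 4, 2000.
\bibitem{BDW} K. Bringmann, A. D\"urr and K. W\c{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
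\bibitem{CV} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms} 20, 2002.
\bibitem{CCK} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. arXiv:1708.04218, 2017.
\bibitem{DGSTZ} X. Deng, P. W. Goldberg, Y. Sun, B. Tang and J. Zhang. Pricing ad slots with consecutive multi-unit demand. SAGT 2013, 255--266. Theorem numbers refer to arXiv:1308.1382.
\bibitem{Din} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{DD} S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS 2009.
\bibitem{EOS} B. Edelman, M. Ostrovsky and M. Schwarz. Internet advertising and the generalized second-price auction. \emph{American Economic Review} 97, 2007.
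\bibitem{GHKSW} A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. \emph{Games and Economic Behavior} 55, 2006.
\bibitem{GPR} J. Gu, D. P\'al and K. Ryan. Auction for double-wide ads. arXiv:2207.04172, 2022.
\bibitem{HL} J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. STOC 2010.
\bibitem{JKMS} K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. \emph{J. Comput. Syst. Sci.} 79, 2013.
\bibitem{LS} R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM} 58, 2011.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{PY} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43, 1991.
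\bibitem{Var} H. Varian. Position auctions. \emph{International Journal of Industrial Organization} 25, 2007.
\bibitem{Woe} G. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. \emph{Operations Research Letters} 20, 1997.
\end{thebibliography}

\end{document}
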